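# Multistage stochastic linear problems with random costs: long horizons at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic linear problems with stagewise independent data, a fixed number of bounded state variables, and a horizon that is part of the input. At each stage one of $q$ regimes is drawn. In each regime the constraint matrices are deterministic and the cost vector is a nondegenerate Gaussian. The state receives an additive disturbance, which is Gaussian or has a polynomial density on a polytope.

Under a strict form of relatively complete recourse, we compute all cost-to-go functions within $\varepsilon$, deterministically, in time $\exp(O(\sqrt{\log q\,\log(1/\varepsilon)}))$ times a polynomial in the input size and in a conditioning parameter of the data. Under the exponential time hypothesis this dependence on $\varepsilon$ is optimal, up to the constant in the exponent, whereas finitely supported disturbances require a power of $1/\varepsilon$. If all disturbances are Gaussian, the dependence on $\varepsilon$ is polynomial in $\log(1/\varepsilon)$.

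The proof rests on a structural fact. When the cost has a polynomial density on a large enough cube, the Bellman operator is a polynomial in the cost-to-go function.

## 1. Introduction

### 1.1 Multistage stochastic linear programming

Fix a dimension $d$ and let $Y=[-1,1]^d$. Given $x_0\in Y$, we consider the multistage stochastic linear problem (MSLP)

$$
\begin{aligned}
\min_{(\boldsymbol x_t)}\quad&\mathbb E\Big[\sum_{t=1}^T \boldsymbol c_t^\top\boldsymbol x_t+\boldsymbol\ell_t(\boldsymbol x_{t-1}+\boldsymbol\xi_t,\boldsymbol x_t)\Big]\\
\text{s.t.}\quad&\boldsymbol A_t\boldsymbol x_t+\boldsymbol B_t(\boldsymbol x_{t-1}+\boldsymbol\xi_t)\le\boldsymbol b_t,\qquad \boldsymbol x_t\in Y,\\
&\boldsymbol x_t\text{ depends only on the data of stages }1,\dots,t .
\end{aligned}
$$

The data are stagewise independent. The law of each stage is a mixture of at most $q$ *regimes*, where $q\ge2$. In a regime:

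- $(A,B,b)$ is deterministic, with at most $q$ rows;
- $\ell$ is deterministic, and is the maximum of at most $q$ affine functions;
- the cost $\boldsymbol c$ and the disturbance $\boldsymbol\xi$ are independent random vectors of $\mathbb R^d$.

One may think of $d$ storages facing random prices $\boldsymbol c$ and random inflows $\boldsymbol\xi$.

Let $P=\{(z,y)\in\mathbb R^d\times Y: Ay+Bz\le b\}$, with fibers $P_z=\{y:(z,y)\in P\}$. The cost-to-go functions are $V_{T+1}=0$ and

$$
V_t(x)=\mathbb E\Big[\min_{y\in \boldsymbol P_{x+\boldsymbol\xi}}\ \boldsymbol c^\top y+\boldsymbol\ell(x+\boldsymbol\xi,y)+V_{t+1}(y)\Big],\tag{1}
$$

where the expectation is over the data of stage $t$.

Distances and Lipschitz constants refer to the supremum norm $|\cdot|$. The input contains an integer $\kappa\ge2$ such that the following holds in every regime.

- **(H1)** The coefficients of $\ell$ are at most $\kappa$ in absolute value. The fiber $P_z$ is nonempty whenever $z$ is within $1/\kappa$ of $Y+\operatorname{supp}\boldsymbol\xi$.
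- **(H2)** The cost $\boldsymbol c$ is Gaussian. Its mean has norm at most $\kappa$, and the eigenvalues of its covariance lie in $[1/\kappa,\kappa]$.
- **(H3)** Either (a) $\boldsymbol\xi$ has a density bounded by $\kappa$, which is polynomial on a polytope $\Xi\subset[-\kappa,\kappa]^d$ defined by at most $q$ inequalities and zero elsewhere, or (b) $\boldsymbol\xi$ is Gaussian as in (H2).

All data are rational, and polynomials are encoded densely. We write $N\ge\max(q,T)$ for the bit size of the input.

### 1.2 Continuous distributions and long horizons

Forcier, Gaubert and Leclère [8, 9] showed that random costs can be quantized exactly when the constraints are finitely supported. The functions $V_t$ are then affine on the cells of iterated chamber complexes, which do not depend on the law of the costs. For fixed horizon, dimensions and numbers of constraint scenarios, they deduce an algorithm that is polynomial in $\log(1/\varepsilon)$.

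This approach meets two obstacles. First, the complexes may grow very quickly with the horizon. Second, continuous right-hand sides destroy polyhedrality. For instance, if $\boldsymbol u$ is uniform on $[0,1]$, then $\mathbb E\max(x,\boldsymbol u)=(x^2+1)/2$ on $[0,1]$, see [9]. Approximating this function within $\varepsilon$ takes order $\varepsilon^{-1/2}$ affine pieces, whether they come from scenarios or from cuts.

We address two questions.

1. What replaces polyhedrality when both costs and right-hand sides are continuously distributed?
2. What is the cost of accuracy when the horizon is not fixed?

### 1.3 Earlier and new complexity results

Two-stage problems with independent uniform data are $\sharp P$-hard [6, 12]. Buchheim [4] studies which dimensions must be fixed to make them tractable.

For a variable horizon and fixed $d$, the guarantees that we know of are powers of $1/\varepsilon$. For an error $\varepsilon$ per stage, dual dynamic programming needs $O(T\varepsilon^{-d})$ iterations with deterministic forward passes [14, 21]. With sampled passes the bound is $O(T\varepsilon^{-d-1})$ [15]. Extensions to continuous noise are given in [10, 15], and approximation schemes for scalar states in [11]. These methods require less than (H2) and (H3).

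Under (H1)–(H3), no power of $1/\varepsilon$ is needed.

**Theorem 1.1.** *Fix $d$, assume (H1)–(H3), and let $\varepsilon\le1/2$ be a power of two. A deterministic algorithm computes continuous piecewise polynomial functions $\widehat V_1,\dots,\widehat V_T$ with $\sup_Y|\widehat V_t-V_t|\le\varepsilon$, in*

$$
(N\kappa)^{O(1)}\exp\Big(O\big(\sqrt{\log q\,\log(1/\varepsilon)}\big)\Big)
$$

*bit operations. If all disturbances are Gaussian, $(N\kappa\log(1/\varepsilon))^{O(1)}$ operations suffice. The implied constants depend only on $d$.*

The next theorem shows that the square root is the right order. The exponential time hypothesis (ETH) states that 3-SAT with $n$ variables cannot be solved in time $2^{\beta n}$, for some $\beta>0$.

**Theorem 1.2.** *Assume ETH, and take $d=1$ and $\kappa=2$. There is $\alpha>0$ such that, for every fixed $q\ge2$, no deterministic algorithm computes $V_1(0)$ within $\varepsilon$*

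1. *in time $N^{O(1)}\exp\big(\alpha\sqrt{\log q\,\log(1/\varepsilon)}\big)$, under (H1), (H2) and (H3a), even if all densities are uniform; or*
2. *in time $N^{O(1)}\varepsilon^{-\alpha}$, under (H1) and (H2), with finitely supported disturbances.*

For Gaussian costs, fixed $d$, $q$ and $\kappa$, and running times polynomial in $N$, we obtain the following picture. The lower bounds assume ETH.

| Disturbance | Dependence on $\varepsilon$ |
|---|---|
| finitely supported | at least $\varepsilon^{-\alpha}$ |
| polynomial density on a polytope | $\exp\big(\Theta(\sqrt{\log(1/\varepsilon)})\big)$ |
| Gaussian | $\log^{O(1)}(1/\varepsilon)$ |

Over long horizons, continuous disturbances are therefore easier than discrete ones. The first row lies within the setting of [8]. Theorem 1.1 does not contain the result of [8], which allows more general cost laws and has no parameter $\kappa$.

### 1.4 Method and structure of the paper

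Section 2 proves Theorem 1.2, and Section 3 collects polyhedral tools.

Section 4 shows that averaging over a polynomial cost density turns minimization into a polynomial operation on the objective. This extends the normal fan formula of [8] to curved objectives. It is related to the polynomiality of mixed fiber polytopes [16] and of integrals over Minkowski sums [19].

Section 5 splits the disturbance into a smooth part and a boundary layer of small mass $h$, and expands the whole dynamic program in powers of the layer. The term of order $j$ has size roughly $h^j$ and only $q^{O(j)}$ polyhedral pieces, whatever the horizon.

Section 6 represents the smooth part by one polynomial of degree $h^{-O(1)}$ per stage, and balances the two costs.

The splitting is in the spirit of Doeblin and Nummelin [17]. That noise can make dynamics easier to compute is the theme of [3]. A coarse table corrected by a contracting recursion is used for planning in [22].

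## 2. Two counterexamples

By the sparsification lemma [13] and the standard reduction from 3-SAT, ETH implies that Subset Sum with $n$ integers of $O(n)$ bits requires time $2^{\Omega(n)}$. We combine this with truncated power formulas, as in [5], and with grouping of items, as in [18].

*Proof of Theorem 1.2.* Let $a_1,\dots,a_n\ge0$ be the items. Write $a(I)=\sum_{i\in I}a_i$, and let $a_0\in[0,a([n])]$ be the target.

Put $g=\lfloor\log_2q\rfloor$. After padding with zeros, split the items into $T=n/g$ groups of size $g$. Let $\boldsymbol\sigma_t$ be the sum of a uniformly random subset of group $t$. This subset is the regime of stage $t$. With $H=4^T(a([n])+1)$ and $\boldsymbol u_t$ uniform on $[0,1]$, set

$$
\boldsymbol\xi_t=4^{T-t+1}\boldsymbol\sigma_t/H+\boldsymbol u_t\in[0,2].
$$

The constraints are $y=z/4$, and the costs $\boldsymbol c_t$ are standard Gaussians. We take $\ell_t=0$ for $t<T$ and $\ell_T(z,y)=(\theta-y)_+$, where $|\theta|\le1$. Then (H1)–(H3) hold with $\kappa=2$.

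All decisions are forced, so the linear costs have mean zero. Starting from $x_0=0$,

$$
\boldsymbol x_T=\sum_t\boldsymbol\sigma_t/H+\sum_t4^{-(T-t+1)}\boldsymbol u_t .
$$

For $\theta\le4^{-T}$, integrating over a simplex gives

$$
V_1(0)=\mathbb E(\theta-\boldsymbol x_T)_+=\frac{2^{T(T+1)-n}}{(T+1)!}\sum_{I\subset[n]}\big(\theta-a(I)/H\big)_+^{T+1}.
$$

Let $\tau=1/((T+2)H)$. Take the finite difference of order $T+2$ of this expression at the points

$$
\theta_k=a_0/H+(k-T-1)\tau,\qquad 0\le k\le T+2 .
$$

These points lie strictly between $(a_0-1)/H$ and $(a_0+1)/H\le4^{-T}$. On this interval, a term with $a(I)\ne a_0$ is a polynomial of degree at most $T+1$, so it contributes zero. Each term with $a(I)=a_0$ contributes $\tau^{T+1}$.

Hence $T+3$ evaluations with $\log(1/\varepsilon)=O(nT)$ decide the instance. Since $\log q\,\log(1/\varepsilon)=O(n^2)$ with an absolute constant, the first claim follows.

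For the second claim, take $g=1$ and remove $\boldsymbol u_t$. Then $V_1(0)=2^{-n}\sum_I(\theta-a(I)/H)_+$. Its second difference at $a_0/H$, with step $1/H$, is $2^{-n}/H$ times the number of solutions. An accuracy $\varepsilon=2^{-O(n)}$ thus decides the instance. ∎

**Remark 2.1.** In the second construction, one may put back uniform noise of width $2^{-O(n)}$ without affecting the conclusion. Then (H3a) holds with $\kappa=2^{O(n)}$. So, under ETH, the dependence on $\kappa$ in Theorem 1.1 cannot be made subpolynomial.

## 3. Polyhedral tools

All dimensions in this section are fixed.

**Definition 3.1.** A *spline* on a box $Q$ is a function given almost everywhere by a sum $\sum_{k=1}^np_k\mathbf 1_{\Delta_k}$. Here the $p_k$ are rational polynomials and the $\Delta_k\subset Q$ are full-dimensional rational simplices. The integer $n$ is its *length*.

The simplices may overlap. This is essential, because taking common refinements at every stage would be too expensive. To measure the bit size of a polynomial, we put its coefficients over a common denominator and take the largest bit length that occurs.

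**Lemma 3.2 (integration over fibers).** *Let $\Pi$ be a polytope in the variables $(z,y)$, defined by $k$ inequalities of bit size at most $\beta$. Let $p$ be a polynomial of degree at most $D$ and bit size at most $\tau$. Then*

$$z\mapsto\int p(z,y)\mathbf 1_\Pi(z,y)\,dy$$

*is a spline of length $k^{O(1)}$, computable in polynomial time. Its simplices depend only on $\Pi$ and have bit size $O(\beta)$. Its polynomials have degree at most $D+\dim y$ and bit size at most $\tau+(D+2)^{O(1)}\beta$.*

*Proof.* We may assume that $\Pi$ is full-dimensional. Triangulating it with its own vertices gives $k^{O(1)}$ simplices, so we may also assume that $\Pi$ is a simplex.

Its chamber complex along $(z,y)\mapsto z$ has $O(1)$ cells. Over the interior of a full-dimensional cell, the fiber has a fixed normal fan and its vertices are affine in $z$ [2, 8]. Triangulate the cell, and take the barycentric subdivision of the fiber.

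Pull each simplex of this subdivision back to the standard simplex. The Jacobian is a polynomial in $z$ of constant sign and of degree at most $\dim y$. Monomials are then integrated by $\int u^\alpha du=\alpha!/(|\alpha|_1+\dim y)!$. All affine maps used have bit size $O(\beta)$, which gives the stated bounds. ∎

We also need to restrict splines to faces of the box.

**Lemma 3.3 (traces).** *Let $W=\sum_kp_k\mathbf 1_{\Delta_k}$ be a spline of class $C^1$ on $Q$, and let $F$ be a face of $Q$. One can select in polynomial time a set of indices, depending only on the simplices, with the following property. Almost everywhere on $F$, the value of $W$, its full gradient, and the Hessian of $W|_F$ are obtained by differentiating the selected $p_k$, multiplying by $\mathbf 1_{\Delta_k\cap F}$, and summing.*

*Proof.* Choose a vector $v$ that points from the relative interior of $F$ into the interior of $Q$ and is parallel to no facet of any $\Delta_k$. Select $k$ if $\dim(\Delta_k\cap F)=\dim F$ and $v$ points from the relative interior of $\Delta_k\cap F$ into $\Delta_k$.

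Consider the arrangement of all facet hyperplanes of the simplices. Almost every $y\in F$ lies only on those hyperplanes that contain $F$. For such a point, $y+\lambda v$ stays in a single open cell for small $\lambda>0$. This cell is contained in $\Delta_k$ exactly when $k$ is selected and $y\in\Delta_k$.

The closure of the cell contains a neighborhood of $y$ in $F$. On that closure, $W$ and $\nabla W$ agree by continuity with the sum of the corresponding polynomials and with its gradient. ∎

## 4. Polynomiality in the two-stage case

### 4.1 An exact formula for curved objectives

Let $\gamma$ be a polynomial that is a probability density on $[-C,C]^d$, and let $m\ge\deg\gamma+d+1$. For a continuous function $f$ on $Y$, define

$$
\mathcal E(f)=\int_{[-C,C]^d}\gamma(c)\,\min_{y\in Y}\{c^\top y+f(y)\}\,dc .
$$

We write $C^{1,1}$ for functions with a Lipschitz gradient. For a face $F$ of $Y$, set $\mathcal J_Ff=(f,\nabla f,\nabla^2(f|_F))$. Integration over a vertex means evaluation.

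**Theorem 4.1.** *For each face $F$ of $Y$ there is an explicit polynomial $I_F(y,v,p,H)$, of degree at most $m$ in $(v,p,H)$ and at most $1$ in $y$, such that*

$$
\mathcal E(f)=\sum_F\int_FI_F\big(y,\mathcal J_Ff(y)\big)\,dy\tag{2}
$$

*for every convex $C$-Lipschitz function $f\in C^{1,1}(Y)$.*

*Proof.* Write $F=\{y\in Y:y_j=\sigma_j\text{ for }j\in J\}$ with $\sigma_j=\pm1$, and let $I$ be the complement of $J$. A point $y$ in the relative interior of $F$ minimizes $c^\top y+f(y)$ if and only if

$$
c_I=-\nabla_If(y),\qquad\sigma_j\big(c_j+\partial_jf(y)\big)\le0\quad(j\in J).
$$

We have $|\partial_jf|\le C$ for all $j$. The corresponding costs in $[-C,C]^d$ are therefore parametrized by the Lipschitz map

$$(y_I,c_J)\mapsto(-\nabla_If(y),c_J),$$

where $c_j$ ranges between $-\sigma_jC$ and $-\partial_jf(y)$. The absolute value of its Jacobian is $\det\nabla^2(f|_F)$, which is nonnegative by convexity.

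For almost every $c$ the minimizer is unique, since the minimum is a concave function of $c$ and is differentiable almost everywhere. So almost every $c$ is obtained exactly once as $F$ varies. The area formula [7] gives (2) with

$$
I_F(y,v,p,H)=\det H\,\Big(\prod_{j\in J}\sigma_j\Big)\int_{-C\sigma_J}^{-p_J}\gamma(-p_I,c_J)\,\big(v-p_I^\top y_I+c_J^\top\sigma_J\big)\,dc_J .
$$

The integral is an iterated oriented integral, and an empty determinant equals $1$. The degree in $(v,p,H)$ is at most $|I|+\deg\gamma+1+|J|\le m$. ∎

**Example 4.2.** For $d=1$ and a uniform cost, an integration by parts turns (2) into

$$
\mathcal E(f)=\frac{f(-1)+f(1)}2-\frac C2-\frac1{4C}\int_{-1}^1f'(y)^2\,dy .
$$

The minimization has disappeared, and what remains is quadratic in $f$.

### 4.2 Complex perturbations of the cost-to-go function

Let $Z\subset\mathbb R^d$ be a box. Let $G\in C^{1,1}(Z\times Y)$ be convex, $L$-Lipschitz and bounded by $L$ in absolute value. Take $C=2L+5$.

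For any complex-valued $V\in C^{1,1}(Y)$, define $\Phi(V)(z)$ as the right-hand side of (2) at $f=G(z,\cdot)+V$. Then $\Phi$ is a polynomial map of degree at most $m$. If $V$ is real, convex and $(L+5)$-Lipschitz, Theorem 4.1 gives

$$
\Phi(V)(z)=\int\gamma(c)\min_{y\in Y}\{c^\top y+G(z,y)+V(y)\}\,dc .\tag{3}
$$

In that case $\Phi(V)$ is convex, $L$-Lipschitz, and bounded by $dC+L+\|V\|_\infty$.

Let $\mathcal C_Z$ be the set of convex $1$-Lipschitz functions on $Z$ that are bounded by $1$ in absolute value. Define $\mathcal C_Y$ likewise on $Y$, requiring also $C^{1,1}$ regularity, with no bound on the Hessian. On the complex span of $\mathcal C_Z$, put

$$
\|f\|_Z=\inf\Big\{\sum_k|\lambda_k|:\ f=\sum_k\lambda_kg_k,\ \lambda_k\in\mathbb C,\ g_k\in\mathcal C_Z\Big\},
$$

where the sums are finite. Define $\|\cdot\|_Y$ in the same way. Both are norms that dominate $\|\cdot\|_\infty$.

Fix $M>0$. Call $S\in C^{1,1}(Y)$ *admissible* if it is convex, $(L+1)$-Lipschitz and $\|S\|_\infty\le M$. Set

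$$\Lambda=256\,(dC+L+M+4).$$

**Proposition 4.3.** *If $S$ is admissible and $\|W\|_Y<m^{-2}$, then $\|\Phi(S+W)\|_Z\le\Lambda$.*

*Proof.* Group the positive and negative parts of the real and imaginary parts of the coefficients of $W$. Since $\mathcal C_Y$ is convex, this gives

$$W=\sum_{k=0}^3\mathrm i^ka_kW_k,\qquad W_k\in\mathcal C_Y,\quad 0\le a_k<m^{-2}.$$

The map $\psi(u)=\Phi(S+\sum_ku_kW_k)$ is a polynomial of degree at most $m$ in $u\in\mathbb C^4$. For $u\in[0,1]^4$, formula (3) applies, and so $\|\psi(u)\|_Z\le\Lambda/256$. By interpolation, the coefficients of $\psi$ lie in the span of $\mathcal C_Z$.

Let $\mathsf T_m$ be the Chebyshev polynomial. V. Markov's inequality [20] states that a scalar polynomial $p$ of degree at most $m$, bounded by $1$ on $[0,1]$, satisfies $|p^{(j)}(0)|\le2^j\mathsf T_m^{(j)}(1)$. Thus, for complex $|u|\le m^{-2}$,

$$
|p(u)|\le\mathsf T_m(1+2m^{-2})\le\cosh2<4 .
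$$

By the Hahn–Banach theorem, the same bound holds for polynomials with values in a normed space. Apply it successively in the four variables and take $u_k=\mathrm i^ka_k$. ∎

The bound involves no second derivatives of $G$, $S$ or $W$. This is what allows us to iterate it.

## 5. Extension to the multistage case

### 5.1 The polynomial model

Fix $s_0\ge2$ and put

$$h=\frac1{2m^2\Lambda s_0}.$$

For each stage $t$ and each regime $i$, of probability $\pi_{t,i}$, suppose that we are given the following.

- Functions $G_{t,i}$ and $\gamma_{t,i}$ as in Section 4, with common constants. They define an operator $\Phi_{t,i}$. The function $G_{t,i}$ is piecewise polynomial on a triangulation of $Z\times Y$ with $q^{O(1)}$ simplices.
- A probability density $\rho_{t,i}=\rho^0_{t,i}+\rho^1_{t,i}$, with both parts nonnegative and $Y+\operatorname{supp}\rho_{t,i}\subset Z$. The part $\rho^1_{t,i}$ has mass at most $h$. It is polynomial on a polytope $\Xi_{t,i}$ with at most $q$ facets, and zero elsewhere.

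The Bellman operator of this model is

$$
\mathcal B_tV(x)=\sum_i\pi_{t,i}\iint\rho_{t,i}(\xi)\gamma_{t,i}(c)\min_{y\in Y}\{c^\top y+G_{t,i}(x+\xi,y)+V(y)\}\,dc\,d\xi .
$$

It is nonexpansive for $\|\cdot\|_\infty$. For $k=0,1$, write

$$R^k_{t,i}f(x)=\int\rho^k_{t,i}(\xi)f(x+\xi)\,d\xi .$$

The density $\rho^1_{t,i}$ has bounded variation, so its convolution with a Lipschitz function is $C^{1,1}$. Since it is nonnegative, it preserves convexity. Hence

$$
R^1_{t,i}\,\mathcal C_Z\subset h\,\mathcal C_Y,\qquad\|R^1_{t,i}f\|_Y\le h\|f\|_Z .\tag{4}
$$

### 5.2 An expansion that is uniform in the horizon

Let $S_1,\dots,S_T$ be admissible polynomials, and let $S_{T+1}=0$. They will approximate the contribution of $\rho^0$. For $s\in\mathbb C$, define $W_{T+1}(s)=0$ and

$$
U_{t,i}(s)=\Phi_{t,i}\big(S_{t+1}+W_{t+1}(s)\big),\qquad W_t(s)=s\sum_i\pi_{t,i}R^1_{t,i}U_{t,i}(s).\tag{5}
$$

These are polynomials in $s$, and they depend only on $S_{t+1},\dots,S_T$. We denote their coefficients by $U_{t,i}^{[j]}$ and $W_t^{[j]}$. Note that $W_t^{[0]}=0$.

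**Proposition 5.1.** *For all $t$ and $i$, we have $W_t(1)\in\mathcal C_Y$, and $U_{t,i}(1)$ is given by (3). For every $r\ge0$,*

$$
\Big\|U_{t,i}(1)-\sum_{j\le r}U^{[j]}_{t,i}\Big\|_\infty\le\Lambda s_0^{-r},\qquad\Big\|W_t(1)-\sum_{j\le r}W^{[j]}_t\Big\|_\infty\le s_0^{-r}.
$$

*Proof.* Suppose that $W_{t+1}(1)\in\mathcal C_Y$. Then $S_{t+1}+W_{t+1}(1)$ is convex and $(L+2)$-Lipschitz, so (3) applies and $U_{t,i}(1)\in\Lambda\mathcal C_Z$. By (4), $W_t(1)\in h\Lambda\,\mathcal C_Y\subset\mathcal C_Y$. This proves the first assertion by backward induction.

Now let $|s|\le s_0$, and suppose that $\|W_{t+1}(s)\|_Y\le1/(2m^2)$. Proposition 4.3 gives $\|U_{t,i}(s)\|_Z\le\Lambda$. Then (4) gives

$$\|W_t(s)\|_Y\le s_0h\Lambda=1/(2m^2).$$

So both bounds hold at every stage. Cauchy's estimates yield $\|U^{[j]}_{t,i}\|_\infty\le\Lambda s_0^{-j}$ and $\|W^{[j]}_t\|_\infty\le s_0^{-j}$. Summing over $j>r$ concludes the proof. ∎

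### 5.3 Polyhedral structure of the coefficients

**Proposition 5.2.** *Let $D\ge2$ bound $m$, and the degrees and bit sizes of all data of the model, including the $S_t$. For $j\le r$, the functions $U^{[j]}_{t,i}$ and $W^{[j]}_t$ are splines of length $q^{O(r+1)}$. Their simplices depend neither on the cost densities nor on the $S_t$. They can be computed backward in $t$, in time $q^{O(r+1)}D^{O(1)}$ per stage.*

*Proof.* Omit the regime index, and let $f_0=G(z,\cdot)+S_{t+1}$. Denote by $I_F^{(k)}$ the $k$-th differential of $I_F$ in $(v,p,H)$. Taylor's formula gives

$$
U^{[j]}_t(z)=\sum_F\sum_{k\ge0}\ \sum_{\substack{j_1+\dots+j_k=j\\ j_l\ge1}}\frac1{k!}\int_FI_F^{(k)}(y,\mathcal J_Ff_0)\big[\mathcal J_FW^{[j_1]}_{t+1},\dots,\mathcal J_FW^{[j_k]}_{t+1}\big]\,dy .\tag{6}
$$

The term $k=0$ occurs only for $j=0$. By (5), $W_t^{[j+1]}$ is the average over the regimes of $R^1U_t^{[j]}$. Thus order $j+1$ at stage $t$ uses only orders at most $j$ at stage $t+1$.

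We argue by induction on $j$. The $W_{t+1}^{[j_l]}$ are $C^{1,1}$, because they are coefficients of a polynomial with values in $C^{1,1}(Y)$. Apply Lemma 3.3 to them on $F$, and to $G$ on $Z\times F$.

The integrand of (6) is multilinear in the $W_{t+1}^{[j_l]}$. We expand it by choosing one simplex of $G$ and one term of each of these $k$ splines. Each choice gives a polynomial times the indicator of a polytope in $Z\times F$ with $O(k+1)$ inequalities. By Lemma 3.2, integration in $y$ gives $(k+2)^{O(1)}$ terms.

To apply $R^1$ to a term $p\mathbf 1_\Delta$, we integrate $\rho^1(\xi)p(x+\xi)$ over the fibers of

$$\{(x,\xi)\in Y\times\Xi:\ x+\xi\in\Delta\}.$$

This polytope has $O(q)$ inequalities, so we get $q^{O(1)}$ terms. No simplex in this construction depends on $\gamma$ or on $S_{t+1}$.

*Length.* For some $Q=q^{O(1)}$, the lengths of $W_t^{[j+1]}$ and $U^{[j]}_{t,i}$ are bounded, for all $t$, by $n_{j+1}$, where

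$$
n_{j+1}=\sum_{k\ge0}Q^{k+1}\sum_{j_1+\dots+j_k=j}n_{j_1}\cdots n_{j_k}.
$$

The generating function $n(u)=\sum_{j\ge1}n_ju^j$ satisfies $n(u)=Qu/(1-Qn(u))$. Hence $n_j$ is $Q^{2j-1}$ times the $(j-1)$-th Catalan number, and $n_j\le(4Q^2)^j$.

*Degree.* The degree at order $j+1$ exceeds the sum of the degrees at orders $j_1,\dots,j_k$ by $O(D^2)$. The degree at order $j$ is therefore $O(jD^2)$.

*Bit size.* Each order multiplies the bit size of the simplices by a constant, so this size is $2^{O(j)}D$ at order $j$. Let $\tau_j$ bound the bit size of the polynomials at order $j$. Forming one product in (6) and applying Lemma 3.2 twice gives

$$
\tau_{j+1}\le\max\,(\tau_{j_1}+\dots+\tau_{j_k})+2^{O(j)}D^{O(1)},
$$

where the maximum is over $j_1+\dots+j_k=j$. By induction, $\tau_j\le2^{O(j)}D^{O(1)}$.

All polynomials have a fixed number of variables, so each operation takes time polynomial in these sizes. ∎

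## 6. Complexity results

We now prove Theorem 1.1. Set

$$
\Gamma=N\kappa/\varepsilon,\qquad\delta=\Gamma^{-\nu},\qquad K=N\kappa\lceil\log_2(1/\delta)\rceil,\qquad Z=[-K-1,K+1]^d .
$$

Here $\nu$ is a multiple of $3$ that depends only on $d$ and is chosen last. Exponents written $O(1)$ in the error estimates do not depend on $\nu$. Since $K\le2\nu\Gamma^2$, for any given constant $c_0$ we have

$$
(K\Gamma)^{c_0}\,\delta^{1/3}\le1\tag{7}
$$

once $\nu$ is large enough.

### 6.1 Reduction to the polynomial model

Let $\rho_{t,i}$ be the density of the disturbance. In the Gaussian case, we restrict it to $[-K,K]^d$ and renormalize it.

**Lemma 6.1.** *In time $K^{O(1)}$ one can compute constants $L,M,m\le K^{O(1)}$ and functions $G_{t,i},\gamma_{t,i}$ as in Section 5.1, such that for all $t$*

$$
\|V_t\|_\infty\le M-2,\qquad\|\mathcal B_tV_{t+1}-V_t\|_\infty\le K^{O(1)}\delta .
$$

*Proof.* By (H1), formula (1) defines a convex function on the $1/\kappa$-neighborhood of $Y$. Adding bounds on the expected stage costs shows that this function is bounded by an explicit $K^{O(1)}$. This gives $M$. By convexity, $V_t$ is also $K^{O(1)}$-Lipschitz on $Y$.

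Let $L_0=K^{O(1)}$ be a Lipschitz constant of $y\mapsto c^\top y+\ell(z,y)+V_{t+1}(y)$ that is valid for all $|c|\le K$.

*Exact penalization.* Let $z\in Y+\operatorname{supp}\boldsymbol\xi$ and $y\in Y$. Suppose that $e=\operatorname{dist}((z,y),P)$ is positive, and is attained at $(z',y')\in P$. Put

$$z''=z+\frac{z-z'}{\kappa e}.$$

By (H1) there is $y''\in P_{z''}$. Since $z=(z'+\kappa ez'')/(1+\kappa e)$, the point $(y'+\kappa ey'')/(1+\kappa e)$ lies in $P_z$. It is within $(1+2\kappa)e$ of $y$. Define

$$g=\ell+(1+2\kappa)L_0\operatorname{dist}(\cdot,P).$$

For $|c|\le K$, replacing $\ell$ by $g$ and $P_z$ by $Y$ does not change the minimum in (1).

For arbitrary $c$, both minima are bounded by $K^{O(1)}(1+|c|+|z|)$ in absolute value. The event $\max(|\boldsymbol c|,|\boldsymbol\xi|)>K$ has probability $O(\delta^2)$ by the Gaussian tail bound. By the Cauchy–Schwarz inequality, it contributes at most $K^{O(1)}\delta$.

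*Smoothing.* Fourier–Motzkin elimination in fixed dimension shows that $g$ is a maximum of $q^{O(1)}$ affine functions. Let $G$ be the average of $g$ over cubes of radius $\delta$ in $\mathbb R^{2d}$. Then $G$ is convex, belongs to $C^{1,1}$, and is within $K^{O(1)}\delta$ of $g$.

By Lemma 3.2, $G$ is a spline on $Z\times Y$ of length $q^{O(1)}$ and bounded degree. One common refinement puts it on a triangulation with $q^{O(1)}$ simplices. Choose $L$ with $K\le L\le K^{O(1)}$ that bounds its values and its Lipschitz constant.

*Cost density.* The Gaussian density is proportional to $e^{-u(c)}$, where $u$ is a rational quadratic polynomial with $0\le u\le K^{O(1)}$ on $[-C,C]^d$. The Taylor polynomials of $e^{-u}$ of even degree are positive. One of degree $K^{O(1)}$ has error at most $\delta$ on this range.

Let $\gamma$ be this polynomial, normalized on $[-C,C]^d$. It is within $K^{O(1)}\delta$ of the Gaussian density in $L^1$. Adding the errors proves the lemma. ∎

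**Lemma 6.2 (splitting).** *Let $2q\delta\le h<1$ be the reciprocal of an integer. Each density $\rho$ can be split as in Section 5.1, and one can compute a polynomial $\tilde\rho$ with*

$$|\rho^0-\tilde\rho|\le K^{O(1)}\delta\quad\text{on }Z-Y.$$

*The degrees, bit sizes and computing time are $(K/h)^{O(1)}$. In the Gaussian case they are $K^{O(1)}$, and $\rho^1=0$.*

*Proof.* In the Gaussian case take $\rho^0=\rho$ and use a Taylor polynomial as above. Outside $[-K,K]^d$, the Gaussian density is at most $K^{O(1)}\delta$.

Otherwise $\rho=p\mathbf 1_\Xi$. Write $\Xi=\{\varphi_l\ge0\text{ for all }l\}$ irredundantly, and scale each affine form $\varphi_l$ so that its linear part has supremum norm $1$. On $Z-Y$ we have $|\varphi_l|\le\bar u:=2d(K+2)$ and $|p|\le\bar p$, with $1\le\bar p\le2^{K^{O(1)}}$. Put

$$
w=\frac h{2q\kappa(2\kappa)^{d-1}},\qquad\vartheta(u)=\mathbb P\Big[\operatorname{Bin}\Big(n,\ \frac12+\frac{u-w/2}{4\bar u}\Big)>\frac n2\Big].
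$$

Then $\vartheta$ is a polynomial of degree at most $n$ that maps $[-\bar u,\bar u]$ into $[0,1]$. Take $n$ of order $\bar u^2w^{-2}\log(\bar p/\delta)$. By Hoeffding's inequality, $\vartheta\le\delta/\bar p$ on $[-\bar u,0]$ and $\vartheta\ge1-\delta$ on $[w,\bar u]$.

Define

$$
\chi=\prod_l\vartheta(\varphi_l),\qquad\rho^0=\chi\rho,\qquad\rho^1=(1-\chi)\rho,\qquad\tilde\rho=\chi p .
$$

On $\Xi$ we have $\tilde\rho=\rho^0$. On the rest of $Z-Y$ we have $|\tilde\rho|\le\delta$.

Finally, $1-\chi\le q\delta$ on $\Xi$ outside the slabs $\{0\le\varphi_l\le w\}$. Each slab has $\rho$-mass at most $\kappa(2\kappa)^{d-1}w$. The mass of $\rho^1$ is therefore at most $q\delta+h/2\le h$. ∎

### 6.2 Restoring convexity

**Lemma 6.3.** *Let $S^*$ be convex and $L$-Lipschitz on $Y$, with $\|S^*\|_\infty\le\Lambda$. Let $S$ be a polynomial of degree at most $D$ with $\|S-S^*\|_\infty\le\tau^3$, where $0<\tau\le1$. Put*

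$$\omega=\tau\big(4+2d^3D^6(\Lambda+1)\big).$$

*Then $S+\omega\|\cdot\|_2^2$ is convex and $(L+(2d+1)\omega)$-Lipschitz on $Y$.*

*Proof.* By Markov's inequality [20], the partial derivatives of $S$ of order at most $3$ are bounded on $Y$ by $D^6(\Lambda+1)$.

Let $x\in Y$, $|v|=1$ and $x'=(1-\tau)x$. Then $x'\pm\tau v\in Y$, and comparison with $S^*$ gives

$$
S(x'+\tau v)-2S(x')+S(x'-\tau v)\ge-4\tau^3,\qquad|S(x'+\tau v)-S(x')|\le L\tau+2\tau^3 .
$$

Apply the mean value theorem to each difference. The intermediate points lie within $2\tau$ of $x$, so

$$\partial_v^2S(x)\ge-\omega,\qquad|\partial_vS(x)|\le L+\omega .$$

The added quadratic has second derivative at least $2\omega$ in the direction $v$, and it is $2d\omega$-Lipschitz. ∎

### 6.3 Proof of Theorem 1.1

**Parameters.** Apply Lemma 6.1, taking integer constants, and define $\Lambda=K^{O(1)}$ as in Section 4. Choose

$$
s_0=2^{\lceil\sqrt{\log_2q\,\log_2\Gamma}\,\rceil}\le2\Gamma,\qquad r=\Big\lceil\frac{\log_2(1/\delta)}{\log_2s_0}\Big\rceil .
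$$

Then $s_0^{-r}\le\delta$. By (7), $h=1/(2m^2\Lambda s_0)$ is at least $2q\delta$, so Lemma 6.2 applies. All polynomials of the model have degree and bit size at most $D=(Ks_0)^{O(1)}\le(K\Gamma)^{O(1)}$.

**Algorithm.** For $t=T,\dots,1$, perform the following steps.

1. Compute $U_{t,i}^{[j]}$ and $W_t^{[j]}$ for $j\le r$, by Proposition 5.2.
2. Compute exactly the polynomial
$$
x\mapsto\sum_i\pi_{t,i}\int_Z\tilde\rho_{t,i}(z-x)\sum_{j\le r}U_{t,i}^{[j]}(z)\,dz .
$$
Its degree is at most $D$. Round its coefficients to multiples of $\delta/(D+1)^d$.
3. Add $\omega\|x\|_2^2$, with $\omega$ specified below, and call the result $S_t$.
4. Output $\widehat V_t=S_t+\sum_{j\le r}W_t^{[j]}$.

**Correctness.** For the analysis, put $\widetilde V_t=S_t+W_t(1)$, where $W_t(1)$ is the untruncated function defined by (5). We show by backward induction that $S_t$ is admissible and that

$$
\|\widetilde V_t-V_t\|_\infty\le\frac{(T+1-t)\,\varepsilon}{2T}.\tag{8}
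$$

This is trivial for $t=T+1$. Suppose that it holds at all later stages, and define

$$
S_t^*=\sum_i\pi_{t,i}R^0_{t,i}U_{t,i}(1).
$$

By Proposition 5.1, $S_t^*$ is convex, $L$-Lipschitz and bounded by $\Lambda$. Moreover,

$$
\mathcal B_t\widetilde V_{t+1}=S_t^*+W_t(1).\tag{9}
$$

We compare $S_t^*$ with the polynomial of step 2. The truncation changes $U_{t,i}(1)$ by at most $\Lambda\delta$. The kernel changes by at most $K^{O(1)}\delta$. The kernels, the integrands and the volume of $Z$ are bounded by $K^{O(1)}$, and rounding costs at most $\delta$. So the two functions differ by at most $K^{O(1)}\delta$.

Apply Lemma 6.3 with a rational $\tau=K^{O(1)}\delta^{1/3}$, and use the resulting $\omega\le(K\Gamma)^{O(1)}\delta^{1/3}$ in step 3. By (7), for $\nu$ large, $S_t$ is convex and $(L+1)$-Lipschitz, and

$$\|S_t-S_t^*\|_\infty\le\varepsilon/(4T).$$

Likewise, the error in Lemma 6.1 is at most $\varepsilon/(4T)$. By (9) and nonexpansiveness,

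$$
\|\widetilde V_t-V_t\|_\infty\le\|S_t-S_t^*\|_\infty+\|\widetilde V_{t+1}-V_{t+1}\|_\infty+\|\mathcal B_tV_{t+1}-V_t\|_\infty .
$$

This proves (8). Since $\|W_t(1)\|_\infty\le1$, it also gives $\|S_t\|_\infty\le\|V_t\|_\infty+2\le M$. Hence $S_t$ is admissible, and the induction is complete.

Finally, Proposition 5.1 gives $\|\widehat V_t-\widetilde V_t\|_\infty\le\delta$. Therefore $\|\widehat V_t-V_t\|_\infty\le\varepsilon$.

**Running time.** The polynomial $S_t$ has degree at most $D$ and is bounded by $M$ on $Y$, so its coefficients are at most $2^{O(D)}M$. Because of the rounding, its bit size is $(Ks_0)^{O(1)}$, independently of $t$.

By Proposition 5.2 and Lemma 3.2, each stage takes time $q^{O(r+1)}(Ks_0)^{O(1)}$. Both $r\log q$ and $\log s_0$ are $O(\sqrt{\log q\log\Gamma})$. Since $q\le N$,

$$
\sqrt{\log q\,\log\Gamma}\le\sqrt{\log q\,\log(1/\varepsilon)}+\log(N\kappa).
$$

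Powers of $\log(1/\varepsilon)$ are absorbed by the exponential factor. This proves the first bound.

If all disturbances are Gaussian, then $\rho^1=0$. Thus $W_t=0$ and $U_{t,i}(s)$ does not depend on $s$. We may take $r=0$ with no truncation error, and $D=K^{O(1)}$. The total time is $K^{O(1)}$, which proves the second bound. ∎

**Remark 6.4 (decisions).** Given a rational observation $(z,c)$, one can minimize $c^\top y+\ell(z,y)+\widehat V_{t+1}(y)$ over $P_z$ within $\varepsilon$. Refine the pieces once, and minimize a polynomial on each cell. In fixed dimension this takes time polynomial in the sizes of $\widehat V_{t+1}$ and of the data, and in $\log(1/\varepsilon)$ [1]. A policy that makes such choices loses at most $3\varepsilon$ per stage.

## 7. Conclusion and perspectives

Exact quantization shows that, with finitely supported constraints, random costs confine the kinks of the value functions to complexes that do not depend on the cost law. With continuous disturbances the value functions are curved, but a form of this universality survives. The coefficients of expansion (5) are piecewise polynomial on simplices that do not depend on the cost law. The first $r$ coefficients need only $q^{O(r)}$ simplices, regardless of the horizon.

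Under (H1)–(H3), this yields an algorithm that is polynomial in the horizon and subpolynomial in $1/\varepsilon$. Under ETH, its dependence on $\varepsilon$ is optimal up to the constant in the exponent.

The exponents grow with $d$, and we make no claim of practical efficiency. Two cases are left open.

- **Deterministic costs.** The boundaries between active sets then depend on the value function, and Theorem 4.1 is not available. We do not know whether the bound of Theorem 1.1 still holds.
- **Continuously distributed matrices $\boldsymbol A_t$ or $\boldsymbol B_t$.** The domains of integration in Section 5 are then no longer polyhedral.
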